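# R-SPIDER: The Optimal Trade-off between Storage and Communication for Decentralized Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication bounds for decentralized nonconvex optimization assume that an adversary assigns the data to the workers. In a cluster, however, the designer places the data and may store a sample many times. How many rounds can this freedom save? We propose a variant of SPIDER with a designed placement, called **r**eplicated SPIDER (R-SPIDER), and bound its rounds on every connected network. We then prove a lower bound for all randomized first-order algorithms and all placements, even those chosen after inspecting the data. On every vertex-transitive network, and on grids, stars and expanders, the two bounds agree up to logarithmic factors. They give the optimal number of rounds as an explicit function of the accuracy, the storage and the topology. A vanishing fraction of duplicated samples can save a polynomial factor at moderate accuracy. At high accuracy, it is optimal to put one copy of the data in the smallest ball that holds it and run gradient descent there.

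## 1 Introduction

Communication often limits the speed of training on a network of workers. Lian et al. (2017) showed that exchanging models with neighbors can outperform a parameter server. Tang et al. (2018) proposed D², which tolerates a large data variance among workers. Pan, Liu, and Wang (2020) combined D² with the recursive gradient estimator of SARAH and SPIDER (Nguyen et al. 2017; Fang et al. 2018). Their algorithm, D-SPIDER-SFO, has gradient cost $O(\epsilon^{-3})$. They tested it on a ring, with both shuffled and unshuffled data, but their theory does not tell what a good placement of the data is worth.

Later work improved the rates (Sun, Lu, and Hong 2020; Xin, Khan, and Kar 2022; Li, Li, and Chi 2022). Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. For $N$ samples, DEAREST (Luo et al. 2022) uses $O(N+\sqrt N\,T)$ gradients, and about $T$ rounds on a complete graph or $nT$ rounds on a ring of $n$ workers. The matching lower bounds (Lu and De Sa 2021; Yuan et al. 2022) put alternate links of a chain function on distant workers. They say nothing when the designer places the data.

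The value of placement has mainly been studied for convex problems. Lee et al. (2017) stored a second, random set of samples on each machine and used each of them once. Shamir (2016) removed the second set for least squares. Arjevani and Shamir (2015) noted that their lower bounds do not cover random partitions, and that the gain of Lee et al. depends on touching each sample rarely. Nonconvex guarantees based on similar local Hessians (Patel et al. 2022) take that similarity as an assumption.

In this paper, we determine what placement and replication can achieve for nonconvex problems. Suppose each worker stores at most $m$ samples, so that $E=nm-N$ slots are spare. Let $\rho(u)$ be the radius at which a ball of the network first has more than $\min\{u,N/2\}$ slots. Define

$$
\Gamma(\rho)=\rho(N)+T\sup_{u\ge1}\frac{\rho(u)}{\sqrt u}+T^2\sup_{u\ge U}\frac{\rho(u)}{u},
\qquad
U=\max\big\{T,\ \sqrt{NT},\ (EN^2)^{1/3},\ E\big\}. \tag{1}
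$$

We make two contributions, which Table 1 illustrates.

1. We show that R-SPIDER finds an $\epsilon$-stationary point in $\widetilde O(\Gamma)$ rounds with $\widetilde O(N+\sqrt N\,T)$ gradients. Its placement does not depend on the data. This gradient cost is optimal up to a logarithm (Peng, Tang, and Jia 2026).
2. We show that $\widetilde\Omega(\Gamma)$ rounds are necessary. A single random data set is hard for all placements at once, with any pattern of replication and with messages of unlimited size.

**Notation.** $B(i,r)$ is the set of workers within distance $r$ of worker $i$. The letters $c$ and $C$ denote positive absolute constants. We put $\lambda=\ln(100nN)$, and a tilde hides powers of $\lambda$.

*Table 1: Communication rounds, without logarithmic factors.*

| | Placement | Complete graph | Ring |
|---|---|---|---|
| DEAREST | any partition | $T$ | $nT$ |
| R-SPIDER | independent of the data | $1+\frac{T}{\sqrt m}+\frac{T^2}{\max\{m,U\}}$ | $\frac Nm\Big(1+\frac T{\sqrt N}+\frac{T^2}{\max\{nm,T\}}\Big)$ |
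| Lower bound | may depend on the data | matches R-SPIDER | matches R-SPIDER |

## 2 Basics and Motivation

### 2.1 Decentralized Optimization Problems

The network is a connected undirected graph on a set $V$ of $n$ workers. The problem is

$$
\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{j=1}^N F_j(x).
$$

Each worker has $m$ slots, where $nm\ge N$ and $m\le N/2$. A *placement* puts at most one sample in each slot and stores every sample at least once. It is fixed before training and known to all workers.

An *$R$-round algorithm* has local phases $0,\dots,R$. In each phase, a worker adaptively queries pairs $(F_j(x),\nabla F_j(x))$ for samples $j$ in its own slots. It makes at most $Q_{\max}$ queries per phase, where $Q_{\max}$ is arbitrary but independent of $d$. Between phases, neighbors exchange arbitrary messages. The workers share randomness, and one of them returns the output.

## 3 R-SPIDER

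We first give the assumptions and the algorithm. We then explain the terms of (1) and state the bounds. All proofs are in the Supplementary Material.

### 3.1 Settings and Assumptions

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$.

**Assumption 1.** Every $\nabla F_j$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Moreover, $N\ge40$ and $T\ge32$.

We need no bound on the variance of the gradients, within or among workers.

**Definition 2.** Let $\overline\rho(u)$ be the least integer $r\ge0$ such that *every* ball of radius $r$ has more than $\min\{u,N/2\}$ slots. Let $\underline\rho(u)$ be the least $r$ such that *some* ball has that many. Both vanish exactly when $u<m$.

The parameters are
$$\eta=\frac{\epsilon}{66L},\qquad K=\lceil800T\rceil,\qquad J=\lceil\log_2\sqrt N\rceil,\qquad b_i=J4^i .$$
The *level* of iteration $t$ is the largest $i\le J$ such that $2^i$ divides $t$. Let $I$ be the largest integer in $[0,J]$ with $KJ2^I\le U/3$, or $I=0$ if there is none. Levels $i<I$ are *low*. Put $W=KJ2^I$ and $\theta=W/N$.

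> **Algorithm 1: R-SPIDER**
>
> **Before training.** For every $t<K$ of level $i<J$, draw $b_i$ independent uniform samples $j_{t,l}$. Give them weights $\omega_{t,l}$ and place the data as described below. Set $x_0=0$.
>
> **For** $t=0,\dots,K-1$, with level $i$:
>
> - If $i=J$, set $g_t=\nabla f(x_t)$. Otherwise set
> $$g_t=g_{t-2^i}+\frac1{b_i}\sum_{l=1}^{b_i}\omega_{t,l}\big[\nabla F_{j_{t,l}}(x_t)-\nabla F_{j_{t,l}}(x_{t-2^i})\big].$$
> - Set $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$.
>
> **Return** $x_t$ for a uniformly random $t<K$.

A low-level draw is a *repeat* if an earlier low-level draw gave the same sample. All other draws have weight 1. We arrange the slots in the cyclic order of Lemma 2 and number them from a uniformly random starting point. There are three modes.

1. **Mode A: $E\ge N$.** Repeats have weight 1. The odd slots receive the low-level draws in time order. The even slots receive the samples $1,\dots,N,1,\dots$ periodically.
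2. **Mode B: $E<N$ and $U=(EN^2)^{1/3}$.** Each repeat independently has weight $1/\theta$ with probability $\theta$, and weight 0 otherwise.
3. **Mode C: all other cases.** Repeats have weight 0.

In Modes B and C, we fill the slots consecutively. First come the low-level draws of nonzero weight, in time order. Next come the samples drawn at levels $I,I+1,\dots$ that are not yet stored, level by level. The remaining samples come last, in random order. The algorithm fails if the slots run out.

A token carries $x_t$, the output once it is selected, and the at most $J+1$ earlier pairs $(x,g)$ that are still needed. It rests at the most recently used low-level slot, initially slot 1. To evaluate a batch, it sends the query points along a shortest-path tree and collects the sum.

### 3.2 Core Idea

SPIDER can take $s$ steps without a new reference gradient if it has about $s^2$ independent draws. Over the whole run, this needs $W\approx Ts$ draws. If they are stored in the order of use, the token finds them nearby.

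The obstacle is that a fraction $\theta=W/N$ of the draws are repeats, whose first copy has been left behind. The modes handle them in three ways.

- Copying all draws needs $W\lesssim E$.
- Copying a fraction $\theta$ of the repeats and reweighting them only doubles the variance bound. This needs $\theta^2W\lesssim E$, that is, $W\lesssim(EN^2)^{1/3}$.
- Dropping the repeats causes a bias that is harmless when $\theta s\lesssim1$, that is, $W\lesssim\sqrt{NT}$.

Together with the trivial choice $s=1$, these give the four terms of $U$. Higher levels use nested regions, in which a repeated sample needs no second copy.

For the lower bound, we build an objective with a tree of descent paths. The branch that an algorithm can enter records which samples it used. Deeper parts of the objective use this record to infer where the samples are stored, and then require samples that are far away. A fixed data set thus behaves like an adaptive adversary.

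**Remark 1.** The binary-tree estimator follows Asi et al. (2021) and Arora et al. (2023), and is related to nested variance reduction (Zhou, Xu, and Gu 2018). Storing draws in their order of use and duplicating the repeats is due to Lee et al. (2017). The lower bound draws on traitor tracing and its use against adaptive data analysis (Fiat and Tassa 2001; Hardt and Ullman 2014), and on the switching experts of Herbster and Warmuth (1998). It hides directions by a random rotation, as in Carmon et al. (2020).

### 3.3 Convergence Rate Analysis

**Lemma 1.** Under Assumption 1, the recursion of Algorithm 1 satisfies $\mathbb E\|g_t-\nabla f(x_t)\|\le2L\eta$ for every $t<K$.

**Theorem 1.** Under Assumption 1, on every connected network and in every dimension, R-SPIDER returns an $\epsilon$-stationary point within $C\lambda^3\,\Gamma(\overline\rho)$ rounds with probability at least $2/3$. It computes $O(N+\sqrt N\,T\log N)$ gradients, and each message holds $O(\log N)$ vectors.

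**Theorem 2.** Fix a connected network and $N,m,L,\Delta,\epsilon,Q_{\max}$, with $N\ge40$ and $T\ge32$. There are a dimension $d$ and a distribution over data sets satisfying Assumption 1 with the following property. Let any algorithm use fewer than $c\lambda^{-4}\,\Gamma(\underline\rho)$ rounds. Then, with probability at least $0.99$ over the data and the algorithm's randomness, there is no placement under which its output is $\epsilon$-stationary.

Let $R^*$ be the least number of rounds with which some placement rule and some algorithm succeed with probability $2/3$ on all data sets satisfying Assumption 1, in all dimensions. The rule may inspect the data.

**Corollary 1.** If $\overline\rho=\widetilde O(\underline\rho)$, then $R^*=\widetilde\Theta(\Gamma(\underline\rho))$. The condition holds in the following cases:

- vertex-transitive networks, where $\overline\rho=\underline\rho$;
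- paths and cubic grids of fixed dimension, where the two radii differ by a constant factor;
- networks of diameter $D=\widetilde O(1)$, since always $\overline\rho\le D\underline\rho$.

**Remark 2.** When $E=0$, the placement of R-SPIDER is a uniformly random partition, by symmetry. Its draws can therefore be generated conditionally on an existing shuffle.

## 4 Network Configurations

We report no experiments. Instead, we evaluate (1) on standard networks, omitting logarithms. Let $\bar U=\max\{m,U\}$.

**Parameter server, complete graph and expanders.** Here $R^*\approx1+T/\sqrt m+T^2/\bar U$. For example, take $n\approx m\approx N^{1/2}$ and $T=N^{3/4}$. The best partition needs $N^{5/8}$ rounds. Duplicating a fraction $N^{-1/10}$ of the data reduces this to $N^{8/15}$, and doubling the storage reduces it to $N^{1/2}$. In contrast, once $T\ge nm$, about $T$ rounds are needed even if each worker can store half of the data.

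**Ring.** The value of $R^*$ is given in Table 1. Spare storage $E\le N$ changes nothing. Replicating the data $\varrho$ times saves a factor $\varrho^2$ when $\varrho\sqrt N\le T\le N$, but only a factor $\varrho$ when $T\ge\varrho N$.

**Torus of fixed dimension $\kappa\ge2$.** Here
$$R^*\approx\Big(\frac Nm\Big)^{1/\kappa}+\frac T{\sqrt m}+\frac{T^2}{\bar U}\Big(\frac{\min\{\bar U,N\}}m\Big)^{1/\kappa}.$$

On all these networks, $T\ge nm$ gives $R^*\approx T\rho(N)$. This is the cost of gradient descent on one compactly stored copy of the data.

## 5 Conclusion

We determined, up to logarithmic factors, how storage trades against communication rounds for nonconvex problems on the standard network families. Two limitations remain. On networks with very uneven ball growth, $\Gamma(\overline\rho)$ can be much larger than $\Gamma(\underline\rho)$. Also, our hard data sets have exponentially large dimension, so Theorem 2 concerns dimension-free guarantees. The trade-off in a prescribed dimension remains open.

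---

# Supplementary Material

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Unrolling the recursion expresses $g_t-\nabla f(x_t)$ as a sum of at most $J$ batch errors, of distinct levels. A gradient difference at level $i$ has norm at most $2^iL\eta$. There are at most $\sum_{i<I}(K/2^i)b_i\le W$ low-level draws. Hence each is a repeat with conditional probability at most $\theta$.

In Modes A and B, each weighted draw is conditionally unbiased, and its weight has conditional second moment at most 2. The centered terms are martingale differences, so
$$\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sum_{i<J}\frac{2\cdot4^iL^2\eta^2}{b_i}=2L^2\eta^2 .$$

In Mode C, add and subtract the dropped terms. The martingale part has expected norm at most $L\eta$. If $I=0$, nothing is dropped. If $I\ge1$, then $T<W\le U/3$, which forces $U=\sqrt{NT}$. The dropped terms then have expected norm at most
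$$\sum_{i<I}\theta2^iL\eta\le\frac{W^2}{NKJ}L\eta\le L\eta.\qquad\blacksquare$$

**Lemma 2.** The slots have a cyclic order with the following property. Let $D(w)$ be the expected diameter of the set of workers in a uniformly random arc of at most $w$ slots. If $u\in[m,N/2]$, and either $u\le w$ or $u=m$, then $D(w)\le C\lambda w\,\overline\rho(u)/u$.

*Proof.* We use nested nets, as in Christ (1990). Put $X_0=V$. Let $X_l$ be a maximal subset of $X_{l-1}$ with pairwise distances above $8^l$, and attach each point of $X_{l-1}$ to a nearest point of $X_l$.

The descendants of $z\in X_l$ form a *cluster*, which lies within distance $\frac87 8^l$ of $z$. The cluster contains $B(z,8^l/4)$. Indeed, the level-$(l-1)$ ancestor of a point in this ball is within $8^l/4+8^l/7<8^l/2$ of $z$.

Order the slots so that each cluster is an arc. At most $\lambda$ levels have more than one cluster; we consider only those. The diameter of an arc is at most the sum of $3\cdot8^{l+1}$ over the levels $l$ at which it crosses a cluster boundary. If every level-$l$ cluster has at least $s_l$ slots, such a crossing has probability at most $w/s_l$.

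A geodesic from $z$ toward another net point shows that $s_l\ge m8^l/4$. This proves the case $u=m$.

Now let $u\le w$ and $r=\overline\rho(u)\ge1$. Levels with $8^l<8r$ contribute $O(r)$ in total. At any other level, take the points of the geodesic at distances $0,3r,6r,\ldots\le8^l/8$. The balls of radius $r$ around them are disjoint and lie in the cluster. Thus $s_l\ge u8^l/(24r)$, and the level contributes $O(wr/u)$. ∎

**Proof of Theorem 1.**

*Accuracy.* Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|g_t-\nabla f(x_t)\|+L\eta^2/2.$$
By Lemma 1, the expected gradient norm of the output is at most $\Delta/(\eta K)+4.5L\eta\le\epsilon/6$. So the output is not $\epsilon$-stationary with probability at most $1/6$. The gradient cost is at most $N(1+K/2^J)+2KJ2^J$.

*Storage.* Only the case $I\ge1$ needs checking. Then $U>T$ and $W\le U/3$. In Mode A, this implies $U\le nm$, so the odd slots suffice. In Mode B, the expected number of duplicates is at most $\theta^2W\le E/27$, so the slots run out with probability at most $1/27$. Mode C has no duplicates.

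*Rounds.* An iteration costs at most three times the diameter of an arc containing the token and the samples used. The starting slot is independent of the draws, so Lemma 2 applies. There are three kinds of iterations.

- There are at most $1+K/\sqrt N$ exact gradients, each using an arc of at most $2N$ slots. Their expected cost is at most $C\lambda(1+T/\sqrt N)\overline\rho(N)$.
- A low level $i$ occurs at most $K/2^i$ times and uses arcs of $O(J4^i)$ slots, where $4^i\le N$. Let $u$ be the point of $[m,N/2]$ nearest to $4^i$. The expected cost is at most $C\lambda JK\,\overline\rho(u)/\sqrt u$.
- For $I\le i<J$, put $u_i=12KJ2^i$. The definition of $I$ gives $u_i>2U$. The iteration uses an arc of at most $\min\{u_i,2N\}$ slots. In Modes B and C, this holds because levels up to $i$ have at most $KJ2^{i+1}$ draws. In Mode A, it holds because $u_i>2N$. The level occurs at most $K/2^i=12JK^2/u_i$ times. Its expected cost is therefore at most $C\lambda JK^2\overline\rho(u)/u$, where $u=\max\{u_i,m\}\ge U$.

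The total expected cost is at most $C\lambda^3\Gamma(\overline\rho)$. Stop at ten times this bound. The failure probability is at most $1/6+1/27+1/10<1/3$. ∎

## B From Adaptive Adversaries to Fixed Data Sets

A *choice tree* of depth $H\ge1$ has all its leaves at depth $H$. Each internal vertex $v$ *offers* $k_v\ge1$ disjoint nonempty sets of samples $A_{v,1},\dots,A_{v,k_v}$. Its children are indexed by all tuples $(j_1,\dots,j_{k_v})$ with $j_a\in A_{v,a}\cup\{\varnothing\}$ and at least $7k_v/8$ entries different from $\varnothing$. These entries form the child's *label*. The tree has *scale* $\sigma$ if, for all $v$ and $a$,
$$\sigma\ge\sqrt{k_v}\qquad\text{and}\qquad\sigma\sqrt{k_v}\,|A_{v,a}|\ge N. \tag{2}$$

Given a placement, define arrival times at worker $i$ by $\tau(\mathrm{root},i)=0$ and
$$
\tau((v,j),i)=\min_{o\text{ stores }j}\{\tau(v,o)+\operatorname{dist}(o,i)\},
\qquad
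\tau(v',i)=\max_{j\in\operatorname{label}(v')}\tau((v,j),i).
$$
Here $j$ is offered at $v$, and $v'$ is a child of $v$. By induction, all these times are 1-Lipschitz in $i$. Hence $\tau(v,i)\le\tau((v,j),i)$, with equality if $i$ stores $j$.

**Lemma 3.** Suppose a choice tree satisfies $H(\sigma+\ln N)\le c_0T$, for a small absolute constant $c_0$. For all $R$ and $Q_{\max}$, there is a distribution over data sets satisfying Assumption 1 such that every $R$-round algorithm has the following property with probability at least $0.99$. Under each placement for which its output is $\epsilon$-stationary, some leaf $v$ and worker $i$ have $\tau(v,i)\le R$.

*Proof.* We first work with an absolute smoothness constant, and rescale at the end.

**Step 1: Construction.** Put $\ell=1+\lceil\log_4N\rceil$, $\gamma_s=4^{-s}$ for $s<\ell$, and $\gamma_\ell=0$. Define
$$\langle y,y'\rangle_s=y^\top y'+\gamma_s(\mathbf 1^\top y)(\mathbf 1^\top y').$$
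For vectors with at most $N$ entries,
$$\tfrac12\|y\|_{s-1}\le\|y\|_s\le\|y\|_{s-1}\qquad(1\le s\le\ell). \tag{3}$$

Let $\mathcal H$ be the orthogonal sum of the following components of a point $p$:

- a scalar $p_v$ for every vertex;
- a scalar $z_v$ for every vertex other than the root;
- a block $y^s_{v,a}\in\mathbb R^{A_{v,a}}$, with inner product $\langle\cdot,\cdot\rangle_s$, for every internal $v$, every $a\le k_v$ and every $0\le s\le\ell$.

Write $\alpha_v=p_v/\sigma$, and fix $z_{\mathrm{root}}=1$. The subscript $\operatorname{ch}v$ denotes the vector indexed by the children of $v$. Let $\mathcal P$ be the compact convex set on which all coordinates are nonnegative, $p_{\mathrm{root}}\le\sigma$, and
$$
\|y^s_{v,a}\|_s\le\frac{\alpha_v}{\sqrt{k_v}}\ \ (s<\ell),\qquad
\|y^\ell_{v,a}\|\le\alpha_v,\qquad
\|z_{\operatorname{ch}v}\|\le\alpha_v,\qquad
\|p_{\operatorname{ch}v}\|\le p_v. \tag{4}
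$$
On $\mathcal P$, the sum of $\alpha_v^2$ over each depth is at most 1.

For $y\in\mathbb R^{A}$, let $\pi(y)=(1-\|y\|^2,\,2y)/(1+\|y\|^2)$. This is a unit vector indexed by $\{\varnothing\}\cup A$. Let $\Pi_v(y_1,\dots,y_{k_v})$ be $\bigotimes_a\pi(y_a)$, restricted to the coordinates that index children of $v$.

The derivative of $\pi$ has norm at most 2 and takes values orthogonal to $\pi$. Its second derivative is bounded by an absolute constant. Thus, when we differentiate the tensor product, terms carrying first derivatives in different sets of factors are orthogonal. It follows that $\|D\Pi_v\|\le2$ and $\|D^2\Pi_v\|\le C$, independently of $k_v$.

On $\mathcal P$, define
$$
\psi_v(p)=\alpha_v\big\langle z_{\operatorname{ch}v},\Pi_v(y^\ell_v/\alpha_v)\big\rangle,
$$
$$
\Phi_0(p)=-\sum_vz_vp_v-\sum_{v,a}\sum_{s=1}^\ell\langle y^{s-1}_{v,a},y^s_{v,a}\rangle_s-\frac1{20}\sum_v\psi_v(p).
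$$
Here $y_v^\ell=(y^\ell_{v,a})_a$, and $\psi_v=0$ if $\alpha_v=0$ or $v$ is a leaf. Since $\|y^\ell_v/\alpha_v\|\le\sqrt{k_v}\le\sigma$,
$$\|\nabla_{y^\ell_v}\psi_v\|\le2\alpha_v,\qquad|\partial_{p_v}\psi_v|\le3\alpha_v. \tag{5}$$

The second derivative of $\alpha\Pi_v(y/\alpha)$ in a direction $(\dot\alpha,\dot y)$ is $\alpha^{-1}D^2\Pi_v[w,w]$, where $w=\dot y-\dot\alpha y/\alpha$. We have $\|w\|\le\|\dot y\|+|\dot p_v|$ and $\|z_{\operatorname{ch}v}\|\le\alpha_v$. So $\psi_v$ has a bounded Hessian, and its gradient extends continuously by zero at $\alpha_v=0$. Different $\psi_v$ use disjoint variables, and each variable occurs in at most two bilinear terms. Thus $\nabla\Phi_0$ is $C$-Lipschitz on $\mathcal P$.

Let $g_{v,j}\in\mathcal H$ be the $j$th coordinate vector of the block $y^0_{v,a}$, multiplied by $N/(\sigma\sqrt{k_v}\|\mathbf 1_{A_{v,a}}\|_0)$. By (2), $\|g_{v,j}\|\le\sqrt2$. The vector $\bar g_v=\frac1N\sum_jg_{v,j}$ has norm $1/(\sigma\sqrt{k_v})$ in each of its $k_v$ blocks. Put
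$$\Psi(p)=\sum_vp_v\langle\bar g_v,p\rangle=\tfrac12\langle p,\mathsf Qp\rangle .$$
The operator $\mathsf Q$ has norm at most 1. It acts separately on the mutually orthogonal planes spanned by the $p_v$-axis and $\bar g_v$. For $p\in\mathcal P$, the component of $\mathsf Qp$ in plane $v$ has norm at most $\sqrt2\alpha_v$.

Fix a large absolute constant $\Lambda\ge60$. Then choose $\delta>0$ small and $R_0$ large, depending on the tree. Let $\mu(p)$ be the sum of all coordinates, and put $\Phi=\Phi_0+\delta\mu$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[4,\infty)$. The function
$$\beta(s,t)=st\,\chi\big((s^2+t^2)/\delta^2\big)$$
has Hessian bounded by $C$. It differs from $st$ by $O(\delta)$ in value and in gradient.

For a linear isometry $O:\mathcal H\to\mathbb R^d$, define
$$
G_j(\xi)=\min_{p\in\mathcal P}\Big\{\Phi(p)+\frac\Lambda2\|p\|^2-\Lambda\langle\xi,p\rangle\Big\}-\sum_{v\text{ offers }j}\beta\big(\xi_v,\langle g_{v,j},\xi\rangle\big), \tag{6}
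$$
$$
F_j(x)=\frac\Lambda2\|x\|^2+\Big(1-\chi\big(\|x\|^2/R_0^2\big)\Big)G_j(O^*x).
$$
Here $\xi_v$ is the $p_v$-coordinate of $\xi$. We take $O$ uniformly at random.

**Step 2: Smoothness and initial gap.** The problem in (6) is $\Lambda/2$-strongly convex. Its minimizer $p(\xi)$ is 2-Lipschitz, and its value has gradient $-\Lambda p(\xi)$. For a fixed $j$, the $\beta$-terms use orthogonal blocks. So $\nabla G_j$ is $C$-Lipschitz.

Since $\mathcal P$ is compact, a large $R_0$ ensures that $|G_j(O^*x)|\le C\|x\|^2$ and $\|\nabla G_j(O^*x)\|\le C\|x\|$ for $\|x\|\ge R_0$, with $C$ independent of $\Lambda$. Therefore $\nabla F_j$ is $L_0$-Lipschitz for an absolute constant $L_0$, and
$$f(x)\ge0\quad\text{and}\quad\|\nabla f(x)\|\ge1\qquad\text{for }\|x\|\ge R_0. \tag{7}$$

For $\|x\|\le R_0$, write $\xi=O^*x$ and $p=p(\xi)$. Then
$$f(x)\ge\Phi(p)+\tfrac\Lambda2\|\xi-p\|^2-\Psi(\xi)-1\ge\Phi(p)-\Psi(p)-\tfrac12\|\mathsf Qp\|^2-1.$$
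By (3) and (4), each internal vertex contributes at least $-C(\sigma+\ell)\alpha_v^2$ to the right side. The linear term of the root contributes at least $-\sigma$. Since $f(0)\le0$,
$$f(0)-\inf f\le CH(\sigma+\ln N). \tag{8}$$

**Step 3: The gradient is large until a leaf is reached.** Suppose $\|x\|\le R_0$, and $p=p(\xi)$ has $p_v=0$ at every leaf. We show that $\|\nabla f(x)\|\ge1/50$.

Call an internal vertex *incomplete* if $\|p_{\operatorname{ch}v}\|<p_v$. For each such vertex, we find a feasible unit direction $e_v$ with
$$\langle\nabla(\Phi_0-\Psi)(p),e_v\rangle\le-\alpha_v/20. \tag{9}$$
It has nonnegative coordinates, so every bilinear term contributes nonpositively to the left side. It is supported on blocks whose norm constraints in (4) are slack, which makes it feasible. There are three cases.

1. *The constraint on $z_{\operatorname{ch}v}$ is tight.* Move $p_{\operatorname{ch}v}$ along $z_{\operatorname{ch}v}/\alpha_v$. The first sum in $\Phi_0$ decreases at rate $\alpha_v$. By (5), the $\psi$-terms of the children offset at most $3\alpha_v/20$.
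2. *That constraint is slack, and at least $7k_v/8$ indices $a$ have all their $y$-blocks tight.* For these $a$, the vector $\pi(y^\ell_{v,a}/\alpha_v)$ has zero $\varnothing$-coordinate. Hence $\Pi_v(y_v^\ell/\alpha_v)$ is a unit vector. Move $z_{\operatorname{ch}v}$ along it. The rate of decrease is at least $\alpha_v/20$.
3. *Otherwise, more than $k_v/8$ indices $a$ have a slack $y$-block.* For each, take the first slack block $s$. Move it along the $a$th block of $\bar g_v$ if $s=0$, and along $y^{s-1}_{v,a}$ otherwise. By (3), each such unit direction gives rate at least $\alpha_v/(2\sqrt{k_v})$. Their normalized sum gives at least $\alpha_v/(2\sqrt8)$. By (5), $\psi_v$ offsets at most $\alpha_v/10$.

This proves (9). The directions $e_v$ use disjoint blocks, so they are orthonormal.

Put $\zeta=\Lambda(\xi-p)-\mathsf Q\xi$. It differs from $O^*\nabla f(x)$ by an error that tends to zero with $\delta$, uniformly in $x$. Solving for $\xi-p$ gives
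$$
\Lambda(\xi-p)=\zeta'+\mathsf Qp+\nu,\qquad
\zeta'=\Lambda(\Lambda-\mathsf Q)^{-1}\zeta,\qquad
\nu=\mathsf Q(\Lambda-\mathsf Q)^{-1}\mathsf Qp.
$$
The component of $\nu$ in plane $v$ has norm at most $\sqrt2\alpha_v/59\le\alpha_v/40$. The direction $e_v$ meets only plane $v$, or only the planes of its children. Thus $|\langle\nu,e_v\rangle|\le\alpha_v/40$.

Optimality of $p$ gives $\langle\Lambda(\xi-p),e_v\rangle\le\langle\nabla\Phi(p),e_v\rangle$. With (9), we obtain
$$\langle\zeta'-\delta\nabla\mu,e_v\rangle\le-\alpha_v/40.$$

If $p_{\mathrm{root}}=\sigma$, then telescoping $\alpha_v^2-\|\alpha_{\operatorname{ch}v}\|^2$ shows that $\sum_{v\text{ incomplete}}\alpha_v^2\ge1$. Bessel's inequality gives $\|\zeta'-\delta\nabla\mu\|\ge1/40$. If $p_{\mathrm{root}}<\sigma$, the same bound follows by increasing $p_{\mathrm{root}}$, which decreases $\Phi_0-\Psi$ at rate at least $17/20$. Since $\|\zeta'\|\le\frac{60}{59}\|\zeta\|$, the claim follows for small $\delta$.

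**Step 4: A query reveals only available directions.** Let $\mathcal K=\mathcal K(i,t)$ be the set of vertices and pairs $(v,j)$ whose arrival time at worker $i$ is at most $t$. It has these properties:

- it contains the root;
- it contains $v$ whenever it contains some $(v,j)$;
- it contains a child of $v$ exactly when it contains $(v,j)$ for every $j$ in the child's label;
- it contains $(v,j)$ whenever it contains $v$, sample $j$ is offered at $v$, and $i$ stores $j$.

Let $\mathcal H_{\mathcal K}$ be spanned by the coordinates $p_v,z_v$ for $v\in\mathcal K$, and by the $j$th coordinates of the $y$-blocks of $v$ for $(v,j)\in\mathcal K$. Let $P$ be the orthogonal projection onto it. We claim that, for every $j$ stored by $i$,
$$
\|\xi-P\xi\|<\delta_1:=\frac{\delta}{2\Lambda(N+1)}
\quad\Longrightarrow\quad
p(\xi)\in\mathcal H_{\mathcal K}\ \text{ and }\ G_j(\xi)=G_j(P\xi). \tag{10}
$$

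Consider a block with parameter $\gamma_s$ and available index set $Z$. There, $P$ sends each unavailable coordinate vector to $\gamma_s\mathbf 1_Z/(1+\gamma_s|Z|)$. So $P$ preserves nonnegativity, and the properties above give $P\mathcal P\subseteq\mathcal P$.

Moreover, for every unavailable coordinate vector $e$, the vector $e-Pe$ has norm at most $\sqrt2$ and coordinate sum at least $1/(N+1)$. Hence, for $p'\in\mathcal P$, the vector $p^\perp=p'-Pp'$ has a nonnegative coordinate sum in every block, and
$$\mu(p^\perp)\ge\|p^\perp\|/(2(N+1)). \tag{11}$$

Let $p$ solve the problem in (6) over $\mathcal P\cap\mathcal H_{\mathcal K}$. We check that $\langle\nabla\Phi_0(p),p^\perp\rangle\ge0$, term by term.

- The term $z_vp_v$ has zero derivative. Either both variables are zero or neither moves.
- Let $w^s$ denote the blocks of $p^\perp$. Orthogonality shows that the derivative of $-\langle y^{s-1},y^s\rangle_s$ equals $(\gamma_{s-1}-\gamma_s)(\mathbf 1^\top w^{s-1})(\mathbf 1^\top y^s)$, which is nonnegative.
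- The term $\psi_v$ has zero derivative. This is immediate if $\alpha_v=0$. Otherwise $v\in\mathcal K$, so $p_v$ does not move. The coordinates of $\Pi_v$ at unavailable children vanish. Those at available children depend on an unavailable entry of $y_v^\ell$ only through its square, and that entry is zero.

By (11), the full objective in (6) has derivative at least
$$\delta\mu(p^\perp)-\Lambda\delta_1\|p^\perp\|\ge0$$
along $p^\perp$. Its derivative along $Pp'-p$ is nonnegative by the choice of $p$. Thus $p$ is the minimizer over all of $\mathcal P$, and the minimum depends only on $P\xi$.

Finally, a $\beta$-term with $v\in\mathcal K$ depends only on $P\xi$, because $i$ stores $j$. A $\beta$-term with $v\notin\mathcal K$ vanishes at both $\xi$ and $P\xi$. This proves (10). The condition in (10) is open, so the gradients agree as well.

**Step 5: Hiding and rescaling.** Fix a placement and the algorithm's randomness. Consider a modified run in which worker $i$ is answered in phase $t$ with $G_j\circ P$ in place of $G_j$, where $\mathcal K=\mathcal K(i,t)$.

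For a neighbor $i'$, we have $\mathcal K(i',t-1)\subseteq\mathcal K(i,t)$. By induction, each query or output $x$ of worker $i$ in phase $t$ depends on $O$ only through its restriction to $\mathcal H_{\mathcal K}$. Given this restriction, $O$ is uniform on the orthogonal complement. Markov's inequality yields
$$
\Pr\big[\|x\|\le2R_0\text{ and }\|O^*x-PO^*x\|\ge\delta_1\big]\le\frac{4R_0^2\dim\mathcal H}{\delta_1^2\,(d-\dim\mathcal H)}.
$$
There are finitely many placements, workers, phases and queries. For large $d$, none of these events occurs, with probability at least $0.99$.

In that case, (10) shows that the true and modified runs coincide under every placement. Queries outside the ball of radius $2R_0$ have identical answers in any case. If no leaf has arrived at the output worker by time $R$, then (7), (10) and Step 3 show that the output has gradient norm at least $1/50$.

Now replace $F_j(x)$ by $(La^2/L_0)F_j(x/a)$, where $a=100L_0\epsilon/L$. The smoothness constant becomes $L$, and the gradient bound becomes $2\epsilon$. By (8), the gap is at most $\Delta$ when $c_0$ is small. ∎

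**Lemma 4.** Let $v_0,\dots,v_H$ be a path from the root with $\tau(v_H,i)\le R$, and let $r\ge0$ be an integer. There are workers $c_0,\dots,c_H$ and at most $R/(r+1)$ *exceptional* depths with the following property. At every other depth $t\ge1$, we have $c_{t-1}=c_t$, and each sample in the label of $v_t$ has a copy in $B(c_t,r)$.

*Proof.* Put $c_H=i$ and work backward. Each $j$ in the label of $v_t$ is stored by a worker $o_j$ with
$$\tau(v_{t-1},o_j)+\operatorname{dist}(o_j,c_t)\le\tau(v_t,c_t).$$
If all $o_j$ lie in $B(c_t,r)$, put $c_{t-1}=c_t$. The arrival time does not increase. Otherwise, call $t$ exceptional and let $c_{t-1}$ be some $o_j$ outside the ball. The arrival time drops by at least $r+1$. ∎

## C Proof of Theorem 2

Write $\rho=\underline\rho$. We treat the three terms of (1) separately. The theorem follows by using the distribution that gives the largest bound.

### C.1 The first term

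Let $e_1,\dots,e_N$ be uniformly random orthonormal vectors, and put
$$F_j(x)=\tfrac L2\|x\|^2-4\epsilon\sqrt N\langle e_j,x\rangle.$$
The gap is $8\epsilon^2/L\le\Delta$.

Suppose $R<\rho(N)$, and fix a placement and an output worker. A set $Z$ of at least $N/2$ samples has no copy within distance $R$ of that worker. Its output $x$ is a function of the other vectors and the algorithm's randomness.

Put $w=|Z|^{-1/2}\sum_{j\in Z}e_j$. Then $|\langle x,w\rangle|\le\|x\|/10$, except with probability $100/(d-N)$. For large $d$, this holds for all placements and workers with probability at least $0.99$.

If $L\|x\|>5\epsilon$, then $\|\nabla f(x)\|>\epsilon$. Otherwise $|\langle\nabla f(x),w\rangle|\ge4\epsilon/\sqrt2-\epsilon/2>\epsilon$. Hence $\rho(N)$ rounds are necessary.

### C.2 The second term

It suffices to consider $u\in[m,N/2]$. Let every vertex offer the same $k=\lfloor2u\rfloor$ disjoint sets of size $\lfloor N/k\rfloor$. This tree has scale $2\sqrt k$, so Lemma 3 permits depth $H=\lfloor cT/(\lambda\sqrt u)\rfloor$.

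Every label has more than $u$ samples, while every ball of radius $r=\rho(u)-1$ has at most $u$ slots. All depths in Lemma 4 are therefore exceptional, and success requires $R\ge H\rho(u)$. If $H=0$, use Section C.1 instead. In both cases, $cT\rho(u)/(\lambda\sqrt u)$ rounds are necessary.

### C.3 The third term

Fix $w\ge U$ with $\rho(w)\ge1$. For a small absolute constant $c_1$, put
$$
u=\min\{w,N/2\},\qquad h=\frac{c_1T^2}{\lambda^4w},\qquad
q=\Big\lceil\frac{3u}{2h}\Big\rceil,\qquad k=1+\Big\lfloor\frac{2E}h\Big\rfloor .
$$
Then $u\ge20$ and $\rho(u)=\rho(w)$. We show that $ch\rho(u)$ rounds are necessary.

The definition of $U$ gives
$$
\max\Big\{\frac{hN}u,\ \sqrt{uh},\ \frac Nu\sqrt{Eh}\Big\}\le\frac{2\sqrt{c_1}\,T}{\lambda^2}. \tag{12}
$$
For $u=w$, this uses $w^2\ge NT$ and $w^3\ge EN^2$. For $u=N/2$, it uses $w\ge T$ and $w\ge E$.

If $h<30$, Section C.1 suffices. If $k>u/15$, then $u\le120E/h$. In that case (12) gives $h\le CT/(\lambda^2\sqrt u)$, and Section C.2 suffices. So assume $h\ge30$ and $k\le u/15$. Then also $q\le u/10$.

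**First stage of the tree.** This stage has depth $M=\lfloor3u/(2q)\rfloor\le h$. At each depth, the first $q$ samples of the chosen label are *marked*, and they form a *chunk*.

At least $N/4$ samples always remain unmarked. Each vertex offers $2q$ disjoint sets of unmarked samples, each of size $\lfloor N/(8q)\rfloor$. Scale $12\sqrt q$ suffices for this stage.

At the end, $qM\ge1.4u$ samples are marked. By a fixed rule, form $k$ disjoint groups $I_1,\dots,I_k$ from them, each of size $g=\lfloor qM/k\rfloor$. Then $kg\ge1.4u-k\ge4u/3$.

**Second stage of the tree.** This stage has depth $H'=\lceil400\lambda h\rceil$. Put $r=\lfloor(\rho(u)-1)/3\rfloor$. Every ball of radius $3r$ has at most $u$ slots, and $r+1\ge\rho(u)/3$.

A *hypothesis* has three independent parts, with the following prior distribution.

- Each chunk has a uniformly random symbol in $V\cup\{\bot\}$.
- There is a list of (sample, worker) pairs. Each list of length $e$ has probability $2^{-e-1}(Nn)^{-e}$.
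- There are workers $c_1,\dots,c_{H'}$. The first is uniform. Each later one equals its predecessor with probability $0.99$, and is otherwise drawn uniformly.

Given a hypothesis, let $S_{t,a}$ consist of those $j\in I_a$ that satisfy at least one of these conditions:

- the chunk of $j$ has symbol $\bot$;
- the chunk of $j$ has its symbol in $B(c_t,2r)$;
- $j$ is listed with a worker in $B(c_t,r)$.

Define
$$
\phi_{t,a}(j)=1+\frac12\Big(\mathbf 1[j\in S_{t,a}]-\frac{|S_{t,a}|}g\Big)\in\Big[\frac12,\frac32\Big],\qquad\phi_{t,a}(\varnothing)=1.
$$
Let $j_{s,a}$ be the $a$th entry of the tuple chosen at depth $s$ of this stage. Put
$$Z_{t,a}=\mathbb E_{\mathrm{prior}}\prod_{s\le t}\phi_{s,a}(j_{s,a}),\qquad Z_{0,a}=1 .$$
At depth $t$, the $a$th offered set consists of those $j\in I_a$ whose choice would give $Z_{t,a}\le1.01\,Z_{t-1,a}$. This rule depends only on the path, and not on the placement. It guarantees
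$$\ln Z_{H',a}\le0.01H'. \tag{13}$$

The mean of $\phi_{t,a}$ over $I_a$ is 1. By Markov's inequality, each offered set has at least $g/101\ge u/(76k)$ elements. The whole tree therefore has scale
$$\sigma=12\sqrt q+76\sqrt k\,N/u.$$
By (12),
$$(M+H')(\sigma+\ln N)\le C\lambda^2\Big(\frac{hN}u+\sqrt{uh}+\frac Nu\sqrt{Eh}\Big)\le c_0T$$
when $c_1$ is small. Thus Lemma 3 applies.

**Every leaf arrives late.** Fix any placement and a leaf that arrives at some worker by time $R$. Let $X\le R/(r+1)$ be the number of exceptional depths given by Lemma 4. We show that $X\ge h/90$.

Call a chunk *compact* if some ball of radius $r$ contains a copy of each of its samples. At most $X$ chunks are not compact, and all chunks are compact if $q=1$.

Suppose the noncompact chunks contain more than $u/30$ samples. Then $q\ge2$, so $q\le3u/h$ and $X>u/(30q)\ge h/90$. We may therefore assume that they contain at most $u/30$ samples.

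For each group $a$, consider the following hypothesis.

- A compact chunk has the center of such a ball as its symbol. Every other chunk has symbol $\bot$.
- The list gives all copies of those samples of $I_a$ that are stored more than once. Call its length $e_a$.
- The workers $c_t$ are those that Lemma 4 gives for the second stage.

Only $E$ slots are spare, so $\sum_ae_a\le2E$. The prior probability of this hypothesis is at least
$$\exp\big(-\lambda(M+e_a+X+2)-0.0101H'\big). \tag{14}$$

These hypotheses have two properties.

First, every $j\in I_a$ with a copy in $B(c_t,r)$ belongs to $S_{t,a}$. If $j$ is duplicated, that copy is listed. Otherwise, either its chunk has symbol $\bot$, or its unique copy is within $r$ of both $c_t$ and the symbol.

Second, every element of $S_{t,a}$ either lies in a noncompact chunk or has a copy in $B(c_t,3r)$. Therefore
$$\sum_a\frac{|S_{t,a}|}g\le\frac{31u}{30}\cdot\frac{3k}{4u}=0.775k.$$

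At a nonexceptional depth, at least $7k/8$ groups have $j_{t,a}\ne\varnothing$, and each of these entries lies in $S_{t,a}$. Since $\ln(1+x/2)\ge0.4x$ on $[0,1]$,
$$\sum_a\ln\phi_{t,a}(j_{t,a})\ge0.4\,(0.875k-0.775k)=0.04k.$$
At an exceptional depth, the sum is at least $-k\ln2$.

Bound each $Z_{H',a}$ from below by the contribution of its hypothesis. Averaging over $a$ and using (13) and (14), we obtain
$$0.01H'\ge0.04(H'-X)-X\ln2-0.0101H'-\lambda\Big(M+\frac{2E}k+X+2\Big).$$
Each of $M$, $2E/k$ and $2$ is at most $h$. Thus $0.0199H'\le\lambda(3h+2X)$, and $H'\ge400\lambda h$ gives $X\ge2h$.

In all cases,
$$R\ge X(r+1)\ge\frac{h\rho(u)}{270}=\frac{c_1}{270\lambda^4}\cdot\frac{T^2\rho(w)}{w}.$$
By Lemma 3, an algorithm with fewer rounds fails under every placement, with probability at least $0.99$. Choosing $w$ within a factor of two of the supremum in (1) completes the proof of Theorem 2. Corollary 1 follows from Theorems 1 and 2. ∎
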